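# Semicircular bands and the resolution limit of the cavity method in the tails of critical Erdős–Rényi graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cavity equations for the resolvent, solved on a single Erdős–Rényi graph with $N$ vertices and mean degree $d=b\log N$. Tarzia used them to probe the spectral tails far below the level spacing, and predicted a mobility edge where the exponent $\tau$ of the density of states equals $1/2$. We find the exact resolution of this method for the states above any fixed energy $E>2$ with $0<\tau(E)<1/2$, for sizes $N$ that differ from every integer power of $d$ by a diverging factor. We prove that the cavity equations replace almost every such eigenvalue by an isolated semicircular band of explicit width $4\sigma=N^{-1/2+o(1)}$. The displacement of the true eigenvalue from the band center is asymptotically Gaussian with variance $2\sigma^2$. Hence a limiting fraction $\operatorname{erfc}(1)\approx15.7\%$ of these eigenvalues lie where the cavity density of states is exactly zero. After Lorentzian broadening by $\eta$, the two densities of these states agree in relative $L^1$ norm if and only if $\eta\gg\sigma$. This band structure cannot hold for $\tau>1/2$.

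## I. Introduction

For half a century the self-consistent equations of Abou-Chacra, Anderson and Thouless [1] have been the standard tool for localization on tree-like graphs. In their modern form, the cavity equations, they can be solved by iteration on one large sample [2]. This reaches sizes far beyond exact diagonalization, and the output is commonly read as the Green's function of the sample. Since the equations ignore cycles, that reading must fail below some energy scale.

Erdős–Rényi (ER) graphs of mean degree $d=b\log N$ are a natural place to look for this scale. Alt, Ducatez and Knowles proved that their eigenvalues outside $[-2,2]$ are created by vertices of large degree, and that $N^{\tau(E)+o(1)}$ of them lie above a tail energy $E$ [3,4]. They established Poisson statistics at the edge [5] and localization on a single center for $\tau<1/24$ [6]. Tarzia [7] predicted from the Mott criterion that the localized phase is the whole region $\tau<1/2$. Part of the evidence comes from cavity equations solved on single graphs with up to $2^{28}$ vertices and regulators as small as $\eta=10^{-16}$. This raises two questions: (i) What do the cavity equations put in place of a localized eigenvalue? (ii) Down to which $\eta$ do they reproduce the spectrum of the sample?

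The closest rigorous results show that the tree approximation works in other regimes. It is valid at fixed $\eta$ on locally tree-like graphs [8]. It is valid almost down to the level spacing on random regular graphs [9], and in the bulk of critical ER graphs away from zero energy [4]. It is also known that the cavity equations of a finite graph describe its universal covering tree, whose spectrum consists of finitely many bands [10–12]. To our knowledge, no earlier work determines the widths and shapes of the tail bands of a critical ER graph, or their positions relative to its eigenvalues.

We answer both questions for almost all states in the upper tail with $0<\tau<1/2$, under the restriction on $N$ stated in the abstract. The resolution limit is $N^{-1/2+o(1)}$, and at that scale the error of the cavity method has an explicit law. It can be viewed as the sensitivity of a level to boundary conditions in the sense of Edwards and Thouless [13]. From [6] we take the ideas of removing all large degrees at once and of proving anticoncentration recursively.

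Sec. II defines the model and Sec. III states the results. Sec. IV studies the graph with its localization centers removed, and Sec. V adds one center. Sec. VI bounds the probability of a resonance, and Sec. VII completes the proof. Sec. VIII lists open questions. Two auxiliary proofs are in the appendices.

## II. The model

Let $\mathbb G$ be the ER graph on $N$ vertices with edge probability $d/N$, where $d=b\log N$ and $b$ is fixed. Let $\mathcal H$ be its adjacency matrix divided by $\sqrt d$. Put
$$\Lambda(\alpha)=\frac{\alpha}{\sqrt{\alpha-1}},\qquad h(\alpha)=\alpha\log\alpha-\alpha+1 .$$
For $E=\Lambda(\alpha)$ with $\alpha>2$, the exponent of the density of states is $\tau(E)=1-bh(\alpha)$.

The cavity equations on the sample $\mathbb G$ are
$$G_{v\to u}^{-1}=-z-\frac1d\sum_{v'\sim v,\ v'\ne u}G_{v'\to v},\qquad G_{v}^{-1}=-z-\frac1d\sum_{v'\sim v}G_{v'\to v}.\tag{1}$$
For $\operatorname{Im}z>0$ they have a unique solution in the upper half-plane, and $G_v$ is the diagonal Green's function of the universal cover of the component of $v$. The *cavity density of states* is the measure $\nu$ of total mass $N$ defined by $\sum_vG_v(z)=\int\nu(d\lambda)/(\lambda-z)$. We write $\Sigma$ for its support.

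We represent the cover in the usual way (see, e.g., [14]). Take the free group with one generator for each pair of vertices. Let $U_{uv}=U_{vu}^*$ be the corresponding unitaries in the regular representation, and let $\varphi$ be the canonical trace. The operator matrix $\hat{\mathcal H}_{uv}=\mathcal H_{uv}U_{uv}$ is a direct sum of copies of the covers. Its spectrum is $\Sigma$, and its spectral measure under $\operatorname{Tr}\otimes\varphi$ is $\nu$.

We use four standard facts.

* **(F1)** A combination of distinct reduced words of length $j$, with coefficients $a$, has norm at most $(j+1)\|a\|_2$ [15].
* **(F2)** A combination of free generators and their inverses has norm at most $2\|a\|_2$ [16].
* **(F3)** For real $z\notin\Sigma$, the mass $\nu((z,\infty))$ is an integer [10,17].
* **(F4)** For a self-adjoint scalar or operator matrix $M$, let $\operatorname{ind}M$ be the trace of $1_{(-\infty,0)}(M)$. It is invariant under $M\mapsto B^*MB$ for invertible $B$ (Sylvester's law), and so is additive under Schur complements. It is constant along norm-continuous paths of invertible operators.

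## III. The band structure

Fix $E=\Lambda(\alpha)>2$. Let $m_z$ be the solution of $m_z=1/(z-m_z)$ with $|m_z|<1$, and write $m=m_E=(\alpha-1)^{-1/2}$, so that $E=\alpha m$. Let $r=\lceil\log N/\log d\rceil$. We let $N\to\infty$ along any sequence for which
$$d^{\,r-1}/N\to0,\qquad d^{\,r}/N\to\infty.\tag{2}$$
This holds, for example, whenever $\log N/\log d$ stays away from the integers. Define
$$s=\frac{\alpha\,m^{r-1}}{\sqrt{(1-m^2)N}},\qquad \sigma=\frac{1-m^2}{2}\,s=N^{-1/2+o(1)}.\tag{3}$$
Let $\mathcal L$ be the list of eigenvalues of $\mathcal H$ above $E$, with the largest (Perron–Frobenius) eigenvalue removed. Let $\rho_{\rm sc}$ be the semicircle density on $[-2,2]$. "With high probability" means with probability tending to one.

**Theorem.** *Assume $0<\tau(E)<1/2$ and (2). There is $\epsilon>0$ such that, with $\omega=N^{-1/2+\epsilon}$, the following hold with high probability.*

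*(a) $E\notin\Sigma$, and $\nu((E,\infty))=|\mathcal L|=N^{\tau(E)+o(1)}$.*

*(b) All but $o(|\mathcal L|)$ of the eigenvalues $\lambda\in\mathcal L$ can be assigned disjoint windows $[\theta_\lambda-\omega,\theta_\lambda+\omega]\subset(E,\infty)$ with these properties. The only eigenvalue in the window is $\lambda$. The part of $\Sigma$ in the window is a single interval of $\nu$-mass one, with endpoints $\theta_\lambda\pm(2+o(1))\sigma$. Uniformly in $\lambda$ and in $|t|\le\omega/\sigma$,*
$$\nu([\theta_\lambda-\omega,\theta_\lambda+t\sigma])=\int_{-\infty}^t\rho_{\rm sc}+o(1).$$

*(c) The empirical distribution function of the numbers $(\lambda-\theta_\lambda)/\sigma$ is uniformly within $o(1)$ of that of $\mathcal N(0,2)$.*

To measure the error of the cavity method, let $L_\eta(t)=\eta/(\pi(t^2+\eta^2))$ and
$$\operatorname{Err}(\eta)=\frac1{2|\mathcal L|}\Big\|L_\eta*\Big(\sum_{\lambda\in\mathcal L}\delta_\lambda-\nu|_{(E,\infty)}\Big)\Big\|_{L^1}.$$

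**Corollary.** *Under the same assumptions, the following limits hold in probability, with $Z\sim\mathcal N(0,2)$.*

*(i) The fraction of $\mathcal L$ outside $\Sigma$ tends to $\mathbb P(|Z|>2)=\operatorname{erfc}(1)$.*

*(ii) For fixed $y>0$, $\operatorname{Err}(y\sigma)$ tends to $\frac12\mathbb E\|L_y*(\delta_Z-\rho_{\rm sc})\|_{L^1}>0$. Moreover $\operatorname{Err}(\eta)\to0$ if $\eta/\sigma\to\infty$, and $\operatorname{Err}(\eta)\to1$ if $\eta/\sigma\to0$.*

*Proof.* Part (i) is immediate from (b) and (c). For (ii), by (a) and (b) both measures have mass $o(|\mathcal L|)$ outside the windows. Since $\omega/\sigma\to\infty$, convolution with $L_{y\sigma}$ moves a total mass $o(|\mathcal L|)$ out of its own window. The $L^1$ norm therefore splits into a sum over windows, and (b) and (c) give the limit. That limit tends to $1$ as $y\to0$ and to $0$ as $y\to\infty$. Finally, $\operatorname{Err}$ is nonincreasing because $L_\eta*L_{\eta'}=L_{\eta+\eta'}$. ∎

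The range of the theorem is optimal up to its endpoint. For $\tau>1/2$, a bounded spectrum has no room for $N^{\tau+o(1)}$ disjoint bands of width $N^{-1/2+o(1)}$. The picture thus holds up to the mobility edge predicted in [7] and no further. Up to a constant, $\sigma$ is the tunneling amplitude $N^{-1/2}E^{-r}$ estimated there, with $1/E$ replaced by $m$.

The heuristic behind the two laws is as follows. Many cycles $q$ of length about $r$ pass through a localization center, each with a small amplitude $a_q$. On the graph, a cycle shifts the level by $2a_q$, and Poisson fluctuations in the number of cycles give a Gaussian of variance $4\sum a_q^2$. On the cover, it contributes $a_q(U_q+U_q^*)$. These operators are free, so they add up to a semicircle of variance $2\sum a_q^2$. The main difficulty is that the series $\sum a_q$ diverges, so one must show that its resummation produces no mean shift on the scale $\sigma$.

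## IV. The graph without its localization centers

We write $C$ for large and $\gamma$ for small positive constants. Fix $\alpha_0\in(2,\alpha)$ and $\epsilon>0$ with $1-bh(\alpha_0)=\frac12-4\epsilon$. Fix $E_0\in(\Lambda(\alpha_0),E)$, and $m_1>m$ with $m_1^{1.1}<m$. The spectral parameter lies in the disc $\mathcal D=\{|z-E|\le2/r\}$. Note that
$$r/d\to0,\qquad C^r=N^{o(1)},\qquad d^r=N^{1+o(1)},\qquad |m_z|^j\asymp m^j\quad(j\le Cr).$$

Let $F$ be an ER graph with edge probability $d/N$ on $n$ vertices, where $N-N/d\le n\le N$. Estimates are uniform in $n$ and in $z\in\mathcal D$. A *hub* is a vertex of degree above $\alpha_0d$. A given vertex is a hub with probability $N^{-1/2-4\epsilon+o(1)}$.

Let $F^\circ$ be $F$ with all edges at hubs deleted. Let $H$ and $\hat H$ be its matrix and covering operator, and put $R=(z-H)^{-1}$ and $\hat R=(z-\hat H)^{-1}$. Let $g_v$ and $g_{v\to u}$ be its cavity fields, with the sign opposite to (1), so that $g_v=\varphi(\hat R_{vv})$.

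A *walk* always means a non-backtracking walk, and a *path* is a walk with no repeated vertex. The Green's function of a tree factorizes, so
$$\hat R_{uv}=\sum_{p:u\to v}w(p)U_p,\qquad w(p)=d^{-j/2}g_{p_0}\prod_{i=1}^jg_{p_i\to p_{i-1}}.\tag{4}$$
Here $p=(p_0,\dots,p_j)$ is a walk in $F^\circ$, and $U_p=U_{p_0p_1}\cdots U_{p_{j-1}p_j}$ is a reduced word. The weight $w$ is invariant under reversal. We set $w=0$ on the other walks of $F$, and write $\Pi_S$ for the coordinate projection on a set $S$.

**Lemma 1.** *There is an event $\Omega$ of probability $1-O(N^{-10})$ on which:*

*(a) all degrees are at most $Cd$, and the matrix $\mathcal H_F$ of $F$ satisfies $\|\mathcal H_F\Pi_S\|\le C$ whenever $|S|\le N/d$;*

*(b) $\|\hat H\|\le E_0$, and $H$ has one eigenvalue above $\sqrt d/2$ and no other above $E_0$;*

*(c) $|w(p)|\le C^{1+i}m_1^jd^{-j/2}$ if $p$ has $j$ steps, of which $i$ end at a previously visited vertex.*

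The proof is in Appendix A. On $\Omega$, both resolvents and all cavity fields are bounded by $C$. Expectations involving them are always restricted to $\Omega$.

### A. Counting walks

Consider a walk, or an ordered pair of walks, starting from a given vertex, with prescribed lengths of total $j$. Read the steps in order. A step is *free* if it reaches a new vertex, *closing* if it uses a new edge to an old vertex, and *old* otherwise. Within a walk, a free step can be followed only by a free or closing step. Let $\chi$ be the number of closing steps, which is the number of independent cycles of the traced graph.

Let $n_j(v)$ count the walks of length $j$ in $F$ from a given vertex $u$ to $v$. Let $S_j$ be the sphere of radius $j$ around $u$.

**Lemma 2.** *(a) Let $1\le j\le C\log N$, and weight each non-free step by a constant $A\geq 1$. For fixed $\chi_0$, the expected total weight of the walks, or pairs, with $\chi\ge\chi_0$ is at most $Cd^j(j^2/N)^{\chi_0}$.*

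*(b) For $j\le Cr$ and fixed $\chi$, the expected number of those using at most $e$ distinct edges is at most $d^eN^{-\chi+o(1)}$.*

*(c) For $j\le r-2$, $|S_j|/d^j\to1$ in $L^1$ and $\mathbb E\|n_j-1_{S_j}\|^2=o(d^j)$. Pairs of walks that are not both paths contribute at most $d^jN^{-1+o(1)}$ to $\mathbb E\|n_j\|^2$.*

*Proof.* The traced graph has at most three leaves, so its degrees are at most $2\chi+3$. In the expected count, a free step contributes a factor at most $d$, a closing step at most $(j+1)d/N$, and an old step at most $2\chi+3$. This gives (b). It also bounds the weight at given $\chi$ by
$$\binom j\chi\Big(\frac{A(j+1)d}N\Big)^\chi\big(d+A(2\chi+3)\big)^{j-\chi}\le Cd^j(Cj^2/N)^\chi,$$
since $j=O(d)$. This proves (a).

For (c), note that $\|n_j\|^2$ counts pairs $(p,p')$ with a common endpoint. We bound the expected number of each kind.

* If $\chi=0$, then $p=p'$ is a path. These give at most $d^j$.
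* Pairs with $\chi\ge2$ give at most $d^jN^{-1+o(1)}$, by (a).
* If $\chi=1$ and $p$ is not a path, then $p'$ has only old steps. By (b) these give at most $d^jN^{-1+o(1)}$. The same holds with $p,p'$ exchanged.
* If $\chi=1$ and both are paths, then $p'$ shares its first $i$ and last $i'$ steps with $p$ and is new in between. These give at most $Cd^j\sum_{i,i'\ge0}d^{j-i-i'}/N=o(d^j)$.

Thus $\mathbb E\|n_j\|^2\le(1+o(1))d^j$. In breadth-first search, $|S_{i+1}|$ is conditionally binomial with mean $d|S_i|(1+O(1/d))$ as long as the ball of radius $i$ has at most $N/d^2$ vertices. Chebyshev's inequality at each step gives $|S_j|/d^j\to1$ in probability. Since $n_j\ge1_{S_j}$, (c) follows. ∎

Let $P_j(u,v)$ be the sum of $|w(p)|^2$ over walks of length $j$ from $u$ to $v$. The Neumann series gives $\sum_vP_j(u,v)\le Ce^{-\gamma j}$ on $\Omega$. For $1\le j\le C\log N$, Lemmas 1(c) and 2(a) give
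$$\mathbb E\sum_vP_j(u,v)\le Cm_1^{2j},\qquad \mathbb EP_j(u,u)\le Cj^2m_1^{2j}/N.\tag{5}$$
By (F1), it follows that
$$\sum_v\big(|R_{uv}|^2+\|\hat R_{uv}\|^2\big)\le C,\qquad\mathbb E\|\hat R_{uu}-g_u\|^2\le C/N.\tag{6}$$

### B. Typical weights

**Lemma 3.** *Let $\Gamma$ be a fixed connected graph with at most $Cr$ edges and bounded degrees. Let $p$ be a walk of length $j$ in $\Gamma$ that visits no vertex more than twice. Put $\bar w_j=m_z^{j+1}d^{-j/2}$. Given $\Gamma\subset F$, the graph $\Gamma$ contains a hub with probability $o(1)$, and uniformly*
$$\mathbb E\big[\,|w(p)/\bar w_j-1|^2\ \big|\ \Gamma\subset F\big]=o(1).$$
*Moreover, without conditioning,*
$$g_u=m_z+m_z^3\Big(\frac{\deg u}{d}-1\Big)+O_{L^2}(1/d).\tag{7}$$

*Proof.* Take a Galton–Watson tree with Poisson$(dn/N)$ offspring conditioned to lie within $(1\pm\delta)d$, where $\delta$ is a small constant. Its root field is $g=1/(z-Y)$, where $Y=d^{-1}\sum_{i\le k}g_i$, the root has $k$ children, and the $g_i$ are independent copies of $g$. Comparing Neumann series term by term gives $|g-m_z|=O(\delta)$.

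The identity $g-m_z=gm_z(Y-m_z)$ is therefore a contraction in $L^4$. It shows that $g-m_z$ and $Y-m_z$ are $O_{L^4}(d^{-1/2})$. Hence $g-m_z=m_z^2(Y-m_z)+O_{L^2}(1/d)$. Taking expectations gives $\mathbb Eg=m_z+O(1/d)$. Then $d^{-1}\sum_i(g_i-m_z)=O_{L^2}(1/d)$, which proves (7) on the tree.

Let $L=\lceil\log^2d\rceil$. The $(L+1)$-neighborhood of $\Gamma$ has expected size $N^{o(1)}$. Outside an event of probability $N^{-\gamma}$, it can be coupled with independent copies of the tree attached to the vertices of $\Gamma$. That event is negligible, because $|w(p)/\bar w_j|\le C^r$ on $\Omega$. By the Neumann series, a field is determined up to $O(d^{-10})$ by the first $L$ generations. This gives (7).

The neighbors of a vertex within $\Gamma$ change its field by $O(1/d)$. Thus $w(p)/\bar w_j$ equals $1+O(r/d)$ times a product of $O(r)$ independent factors, each a copy of $g/m_z$ or of its square. Every factor has mean and second absolute moment $1+O(1/d)$. The claim follows since $r/d\to0$. ∎

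**Lemma 4.** *Let $f$ be bounded by $C$ and have Lipschitz constant at most $1/\omega$. On $\Omega$, each of $n^{-1}\sum_uf(g_u)$ and $n^{-1}\sum_uf(R_{uu})$ is within $N^{-\epsilon/2}$ of its mean, outside an event of probability $\exp(-N^{\epsilon/2})$.*

*Proof.* If two graphs in $\Omega$ differ in $j$ edges, their pruned graphs differ in at most $Cdj$ edges. By the resolvent identity in trace norm, the averages then differ by at most $Cdj/(N\omega)$. Extend each average to a bounded function on all graphs with the same Lipschitz constant. Its edge-exposure martingale has total conditional variance at most $Cd^3N^{-2\epsilon}$. Freedman's inequality [18] finishes the proof. ∎

## V. A single localization center

Add to $F^\circ$ some new, mutually nonadjacent vertices $x,y,\dots$, each joined to some old vertices. The Schur complement on the new vertices of $z$ minus the enlarged matrix is $D-T$. For the cover it is $D-\hat T$. Here $D$ is diagonal, and
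$$D_x=z-\frac1d\sum_{u\sim x}g_u,\qquad T_{xy}=\frac1d\sum_{u\sim x,\,v\sim y}R_{uv}-\frac{\delta_{xy}}d\sum_{u\sim x}g_u.\tag{8}$$
The operator $\hat T_{xy}$ is given by the same formula with $U_{xu}\hat R_{uv}U_{vy}$ in place of $R_{uv}$.

A *test vertex* $x$ has neighbors $u_1,\dots,u_k$ chosen independently and uniformly. For $k=O(d)$, a repetition has probability $O(d^2/N)$. Let $I$ be the real interval $|z-E|\le(rd)^{-1/2}$, and let $\bar g=n^{-1}\sum_ug_u(E)$.

**Proposition 5.** *Let $n=N$ and $k=\alpha d+O(1)$. The following hold in probability.*

*(a) $dD_x(E)$ is tight. Uniformly on $I$, $D_x'(z)\to2/(1-m^2)$, and $T_{xx}(z)$ and $\hat T_{xx}(z)$ differ from their values at $E$ by $o(s)$ in norm.*

*(b) $\|\hat T_{xx}(E)\|\le(2+o(1))s$, and the distribution of $\hat T_{xx}(E)/s$ under $\varphi$ tends to $\rho_{\rm sc}$.*

*(c) Given $F$, the law of the pair $\big(T_{xx}(E)/s,\ \sum_i(g_{u_i}(E)-\bar g)\big)$ tends to $\mathcal N(0,2)\otimes\mathcal N(0,\alpha m^6)$.*

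### A. The band on the covering tree

A *loop* is a walk $q=(x,p,x)$, where $p$ is a walk of positive length in $F$. By (4), $\hat T_{xx}=\sum_qa_qU_q$ with $a_q=w(p)/d$. Call a loop *short* if its length is at most $1.1r$. By (F1), (5) and the Neumann bound, the other loops contribute an operator of mean norm at most
$$CN^{-1/2}\sum_{j>1.1r}j^2m_1^j+O(1/N)=o(s).$$

Lemma 2(a,b) also applies to walks from $x$, since each edge at $x$ costs only an extra constant factor. A *lasso* is a cycle joined to $x$ by a stem of length $i\ge0$. The expected number of lassos with stem $i$ and $e$ edges is at most $Cd^e/N$. By (2) and first moments, the following event $\mathcal F$ has probability $1-o(1)$:

1. Every cycle through $x$ has at least $r$ edges, and every lasso has at least $r-1$.
2. Every short loop has $\chi=1$, and every pair of short loops has $\chi\le2$.
3. No pair of short loops with $\chi=2$ uses at most $1.9r$ distinct edges.

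Indeed, the expected number of violations of 2 is at most $N^{-0.8+o(1)}$, and of 3 at most $N^{-0.1+o(1)}$.

*Freeness.* On $\mathcal F$, a short loop traces a lasso whose cycle has length at least $0.9r-2$. It therefore goes around that cycle once, and it uses its middle edge once. Both ends of the middle edge are at distance at least $0.3r$ from $x$. Otherwise a geodesic and half of the loop would contain a lasso with fewer than $r-1$ edges.

We claim that no other short loop, apart from the reverse, uses that edge. Such a loop has exactly one closing step when read after the first loop, so its new edges form a single run. All its steps before the shared edge, or all those after it, are then old. The pair uses at most $2.2r-0.3r$ edges, contradicting 3.

Choose one orientation of each short loop. Each word $U_q$ contains exactly once a generator that occurs in no other. Replacing these generators by the $U_q$ defines an automorphism of the free group, so the $U_q$ are free generators. By (F2), the short loops contribute an operator of norm at most $2(\sum_q|a_q|^2)^{1/2}$, where the sum includes both orientations.

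*The variance.* Put $\bar a_j=m_z^{j-1}d^{-j/2}$. By Lemma 3, loops of length $j\in[r,1.1r]$ that go once around a lasso with stem $i$ contribute at most $Cd^{-i}m^{2j}/N$ to $\mathbb E\sum|a_q|^2$. Summing gives
$$\mathbb E\big[1_{\mathcal F}\|\hat T_{xx}(z)\|\big]\le Cs.\tag{9}$$
Stems $i\ge1$ contribute $O(s^2/d)$, and lengths above $r+L$ contribute $O(m^{2L}s^2)$.

For $r\le j\le r+L$ with $L$ fixed, let $C_j$ count oriented cycles of length $j$ through $x$. Then $\mathbb EC_j\sim\alpha^2d^j/N\to\infty$. In $\mathbb EC_j^2$, pairs meeting only at $x$ give at most $(1+o(1))(\mathbb EC_j)^2$, and coinciding cycles give $2\mathbb EC_j$. The other pairs with $\chi=2$ share an initial or final segment and give $O((\mathbb EC_j)^2/d)$. Pairs with $\chi\ge3$ give $o(1)$. Hence $C_j/\mathbb EC_j\to1$ in probability.

At $z=E$, Lemma 3 now yields, in probability,
$$\sum_qa_q^2\sim\frac{\alpha^2}N\sum_{j\ge r}m^{2j-2}=s^2,\qquad\max_q|a_q|\le\bar a_r+o(s)=o(s).$$
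The last step uses $d^r/N\to\infty$. After division by $s$, the sum of the free terms $a_q(U_q+U_q^*)$ has variance tending to one, and its higher free cumulants tend to zero. This is the free central limit theorem [19], and it proves Proposition 5(b).

### B. The resolvent between distant vertices

On the graph itself the sum over walks diverges. We therefore truncate it and treat the remainder exactly. Let
$$\Psi^{(j)}_{uv}=\sum_{p:u\to v,\ |p|\le j}w(p),\qquad\ell=r-3,\qquad K=R-\Psi^{(\ell)}.$$
Below, $u$ and $v$ are independent uniform vertices, and $\mathbb E_v$ averages over $v$ only.

**Lemma 6.** *We have $\mathbb E|\Psi^{(\ell)}_{uv}|=o(s/d)$, $\mathbb E|K_{uv}|^2\le Cs^2$ and $\mathbb E|R_{uu}-m_z|=o(1)$. If $z=E$ and $n=N$, then $\tilde K=\alpha K/s$ satisfies, for every $\delta>0$,*
$$\mathbb E\big|\mathbb E_v\tilde K_{uv}^2-1\big|\to0,\qquad\mathbb E\big[\tilde K_{uv}^2;\,|\tilde K_{uv}|>\delta d\big]\to0.\tag{10}$$

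*Proof.* Lemmas 2(a) and 3 give
$$\mathbb E|\Psi^{(\ell)}_{uv}|\le Cm^\ell d^{\ell/2}/N\le C\frac sd\,(d^{r-1}/N)^{1/2}=o(s/d).$$

*The residual.* Fix $u$ and $1\le j\le\ell$. Cut the tree Green's function from $u$ at depth $j$, apply $z-\hat H$, and sum over the fibers of the covering. This gives $(z-H)\Psi^{(j)}\delta_u=\delta_u-\xi_j$, where
$$\xi_j(v)=d^{-1/2}\sum_{|p|\in\{j,j+1\}}w(p^-)-z\sum_{|p|=j}w(p).$$
The sums are over walks from $u$ to $v$ in $F^\circ$, and $p^-$ is $p$ without its last step. Hence $(R-\Psi^{(j)})\delta_u=R\xi_j$.

Replace every weight by $\bar w$, and expand the squared norm of the error over pairs $(p,p')$ with a common endpoint. For pairs of paths, use Lemma 3 with $\Gamma=p\cup p'$ and Cauchy–Schwarz. For the other pairs, use Lemma 2(c) and $|w/\bar w|\le C^r$. Since $1-zm_z=-m_z^2$, we obtain
$$m_z^{-j}\xi_j=m_zd^{-(j+1)/2}1_{S_{j+1}}-m_z^2d^{-j/2}1_{S_j}+o(1),\tag{11}$$
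with the error measured in mean square norm. Thus $\mathbb E\|(R-\Psi^{(j)})\delta_u\|^2\le Cm^{2j}$. For $j=\ell$ this is the bound on $K$.

For fixed $L$, let $R^{[L]}_{uv}=\bar w_j$ if $\operatorname{dist}_F(u,v)=j\le L$, and let it be zero otherwise. The same replacement of weights in $\Psi^{(L)}$ gives
$$n^{-1}\mathbb E\|R-R^{[L]}\|_{\rm HS}^2\le Cm^{2L}+o(1),\tag{12}$$
with $C$ independent of $L$. In particular $\mathbb E|R_{uu}-m_z|\to0$.

*A trial vector.* Now let $z=E$ and $n=N$. By (11) and Lemma 2(c), $m^{-2\ell}\|K\delta_u\|^2$ is uniformly integrable. It therefore suffices to prove (10) for one row, in probability.

Reveal the ball of radius $\ell-1$ around $u$. The graph $F'$ on the remaining $n'=N-o(N/d)$ vertices is an ER graph. The sphere $S=S_\ell$ is independent of $F'$ and contains each of its vertices independently, with a probability $\beta\sim d^\ell/N$. Let $H'$ and $R'$ belong to $(F')^\circ$. Put
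$$\psi=d^{-\ell/2}(R'-m)1_S,$$
extended by zero on the ball. We claim that, in probability,
$$\|\psi\|^2\to\frac{m^4}{1-m^2},\qquad\|\Pi_S\psi\|\to0,\qquad\sum_{v:\,|\psi(v)|>\delta d/\sqrt N}\psi(v)^2\to0.\tag{13}$$

Replacing $1_S$ by the centered vector $\zeta=1_S-\beta\mathbf 1$ changes $\psi$ by $o(1)$. For a fixed matrix $M$, the variable $\|M\zeta\|^2$ has mean $\beta(1-\beta)\|M\|_{\rm HS}^2$ and variance at most $C\beta N\|M\|^4$. By (12), $\|R'-m\|^2_{\rm HS}/N\to\sum_{j\ge1}m^{2j+2}$. This gives the first limit.

For the other two, (12) lets us replace $\psi$ by $\psi_L=d^{-\ell/2}(R'^{[L]}-m)\zeta$ and send $L\to\infty$ at the end. The matrix here has zero diagonal, entries at most $d^{-1/2}$, and rows of norm at most $C_L$. The zero diagonal gives $\mathbb E\|\Pi_S\psi_L\|^2=\beta\,\mathbb E\|\psi_L\|^2\to0$. The other two bounds give
$$\frac N{d^2}\,\mathbb E\|\psi_L\|_4^4\le C_L\frac{N^2}{d^{2\ell+2}}\Big(\frac\beta d+\beta^2\Big)\le C_L\Big(\frac N{d^r}+\frac1{d^2}\Big)\to0 .$$
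This proves (13).

*Comparison with $K$.* By the definition of $\psi$,
$$(E-H')\psi=d^{-\ell/2}(mH'1_S-m^21_S).\tag{14}$$
We have $0\le\sqrt d\,H'1_S\le n_{\ell+1}$. Also $\sqrt d\,H'1_S\ge1$ on $S_{\ell+1}$, except at the $O(d\sqrt N)$ vertices within distance one of a hub. By Lemma 2(c) and (11), the right side of (14) is $m^{-\ell}\xi_\ell+o(1)$.

Let $B\subset S$ consist of the vertices of $F'$ that are hubs of $F$ but not of $F'$. On vectors supported in $F'$, the matrix $H$ differs from $H'$ only through the edges from $S$ to $S_{\ell-1}$ and the edges at $B$. Lemma 1(a) and (14) give
$$\|(H-H')\psi\|\le C\|\Pi_S\psi\|+\|\Pi_BH'\psi\|\le C\|\Pi_S\psi\|+Cd^{-\ell/2}\sqrt{d|B|}\to0 .$$
Hence $K\delta_u=R\xi_\ell=m^\ell(\psi+o(1))$, and (13) gives (10). ∎

Let $K^0$ be $K$ with its row and column means removed, and set
$$X_x=\frac1d\sum_{i\ne j}R_{u_iu_j},\qquad X_x^0=\frac1d\sum_{i\ne j}K^0_{u_iu_j}.$$
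The row means of $R$ have root mean square at most $\|R\|/n$. Together with the bound on $\Psi^{(\ell)}$, this gives $\mathbb E|R_{uv}-K^0_{uv}|=o(s/d)$. Terms of $X_x^0$ with different index pairs $\{i,j\}$ are orthogonal. Therefore, for $k\le Cd$,
$$\mathbb E|X_x-X_x^0|=o(s),\qquad\mathbb E[X_x^0\,|\,F]=0,\qquad\mathbb E|X_x^0|^2\le Cs^2.\tag{15}$$

### C. Absence of a mean shift

With $\Delta_u=R_{uu}-g_u$, we have $T_{xx}=X_x+d^{-1}\sum_i\Delta_{u_i}$. The second term accounts for the cycles that avoid $x$.

**Lemma 7.** *For $n=N$ and $d/2\le k\le Cd$, we have $\mathbb E|\Delta_u|\le Cs$ and $\mathbb E|k^{-1}\sum_{i\le k}\Delta_{u_i}|=o(s)$.*

*Proof.* We use a recursion in $n$. Let $A$ be a fixed set of at most $d$ vertices of $F$, and let a star mark the quantities of $F^*=F-A$. Write $\approx$ for equality up to an error of mean modulus $O(N^{-1/2-\epsilon})$, which is $o(s)$.

Outside an event of probability $N^{-1/2-4\epsilon+o(1)}$, the set $A$ spans no edge, and no vertex in or next to $A$ is a hub. Then $F^\circ$ arises by adding $A$ to $(F^*)^\circ$. Given their degrees, the vertices of $A$ can be coupled with independent test vertices, with failure probability $O(d^3/N)$.

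With $D$, $T$ and $\hat T$ built from $F^*$, the Schur formula gives, for $x\in A$,
$$(D_x-T_{xx})R_{xx}=1+\sum_{y\ne x}T_{xy}R_{yx},\qquad D_xg_x=1+\sum_{y}\varphi\big(\hat T_{xy}(\hat R_{yx}-\delta_{xy}g_x)\big).$$
The second identity uses $\varphi(\hat T_{xx})=0$. By (6) and exchangeability, each term in these sums has mean modulus $O(d/N)$. Hence
$$(D_x-T_{xx})R_{xx}\approx1,\qquad D_xg_x\approx1,\qquad\Delta_x\approx R_{xx}g_xT_{xx}.\tag{16}$$

Put $\kappa=\min(1,|D_x-1/m_z|+|T_{xx}|)$. By (16), $|R_{xx}g_x-m_z^2|\le C\kappa$ up to the same errors. By (7) and Lemmas 4 and 6, the average over $u$ of $|g^*_u-m_z|+|R^*_{uu}-m_z|$ is $o(1)$ with probability $1-O(N^{-10})$. For every such $F^*$ and every vertex $u$, this and (6) imply $\mathbb E[\kappa\,|\,F^*,\,u\sim x]=o(1)$.

Write $\mathsf a_n=\mathbb E|\Delta_u|$. We have just shown that $\mathbb E[\kappa\, d^{-1}\sum_{u\sim x}|\Delta^*_u|]=o(\mathsf a_{n-|A|}+s)$. Also $\mathbb E[\kappa|X_x|]=o(s)$, by (15) and Cauchy–Schwarz. Therefore
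$$\mathbb E\Big|\Delta_x-m_z^2\Big(\frac1d\sum_{u\sim x}\Delta_u^*+X_x^0\Big)\Big|=o(\mathsf a_{n-|A|}+s).\tag{17}$$
Taking $|A|=1$ gives $\mathsf a_n\le(m^2+o(1))\mathsf a_{n-1}+Cs$. Starting from $\mathsf a\le C$ and iterating $C\log N$ times, we get $\mathsf a_n\le Cs$ for all $n\ge N-d^3$.

Let $\mathsf b_n(k)$ be the mean modulus of the average of $\Delta$ over $k$ distinct vertices. By exchangeability and convexity it is nonincreasing in $k$. Take $|A|=k_0=\lceil d/2\rceil$ and average (17) over $x\in A$. Given $F^*$, the $X^0_x$ are independent and centered, so their average has mean modulus $O(s/\sqrt d)$. The degree of $x$ has mean at most $d$, and is below $k_0$ with probability $o(1)$. Thus
$$\mathsf b_n(k_0)\le(m^2+o(1))\,\mathsf b_{n-k_0}(k_0)+o(s).$$
Iterating $k_0$ times gives $\mathsf b_N(k_0)=o(s)$. ∎

### D. The level on the graph

We need a variant of Hall's theorem on degenerate $U$-statistics [20], proved in Appendix B. Kernels act on $L^2$ of the uniform probability measure.

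**Lemma 8.** *Let $k\to\infty$. Let $M$ be a real symmetric kernel with $\|M\|_{\rm op}\to0$, with $\mathbb E_vM_{uv}^2\to1$ in $L^1$, and with $\mathbb E[M_{uv}^2;|M_{uv}|>\delta k]\to0$ for every $\delta>0$. Let $f$ have mean zero, variance one and bounded fourth moment. Then*
$$\Big(k^{-1}\sum_{i\ne j}M^0_{u_iu_j},\ k^{-1/2}\sum_if(u_i)\Big)\Rightarrow\mathcal N(0,2)\otimes\mathcal N(0,1).$$

*Proof of Proposition 5(c).* Apply Lemma 8 given $F$, with $M=\tilde K$ and with $f$ the standardized degree. By (10), only the operator norm remains to be checked.

Let $M'=M\,1_{|M|\le d}$. By (10), in probability, $M-M'$ is $o(1)$ in $L^2$ and $o(1/d)$ in $L^1$. The kernel $\Psi^{(\ell)}/s$ is $o(1/d)$ in $L^1$, and $R/s$ has operator norm $O(1/(Ns))$. Thus $M'$ has norm $o(1/d)$ from $L^\infty$ to $L^1$. Its norm from $L^1$ to $L^\infty$ is at most $d$. Riesz–Thorin interpolation gives $\|M'\|_{\rm op}\to0$, and hence $\|M\|_{\rm op}\to0$.

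Now (7), (15) and Lemma 7 give (c). ∎

*Proof of Proposition 5(a).* On $\mathcal D$ we have $\mathbb E|T_{xx}|\le Cs$, by (15) and Lemma 7. We also have (9). By (7), $\mathbb E|D_x-(z-\alpha m_z)|\le C/d$. Cauchy's formula on $\partial\mathcal D$ bounds the suprema of the three derivatives on $I$, at the cost of a factor $Cr$. The claims follow because $r|I|\to0$, $r/d\to0$, and $1-\alpha m'_E=2/(1-m^2)$. ∎

## VI. Statistics of the resonances

To separate the centers we need a Wegner-type estimate that remains linear down to the scale $\omega$.

**Lemma 9.** *Let $n=N$. With high probability, $F$ is such that for all $z\in I$, $k\ge d$, $a\in\mathbb R$ and $\rho\ge\omega$,*
$$\mathbb P\Big(\Big|\frac1d\sum_{i\le k}g_{u_i}(z)-a\Big|\le\rho\ \Big|\ F\Big)\le d^4\rho .$$

*Proof.* Let $\Phi_F(t)=n^{-1}\sum_ue^{itg_u}$ and $\Phi_n=\mathbb E\Phi_F$. By Lemma 4 and a polynomial grid, with probability $1-O(N^{-10})$ we have $\Phi_F=\Phi_n+o(1)$ for all $z\in I$ and $|t|\le1/\omega$.

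*Initial frequencies.* We claim that
$$|\Phi_n(t)|\le1-\gamma\qquad\text{for }d^{1.5}\le t\le d^{2.9}.\tag{18}$$
As in Lemma 3, we may replace $g_u$ by the root field of a Poisson Galton–Watson tree of depth $\lceil\log^2d\rceil$. Given two typical generations, the third consists of a Poisson number of points, with mean of order $d^3$. Each point has a uniform parent and an independent subtree. Let $g^{(a)}$ be the root field when the first $a$ points are used.

Suppose that $a$ is within $O(d^{1.5})$ of the mean. With probability $1-o(1)$, all offspring numbers are then at most $(1+\delta)d$. In that case each added point raises the root field by between $d^{-3}/C$ and $Cd^{-3}$. Choose $j=\lfloor d^3/(Ct)\rfloor\in[1,d^{1.5}]$. Then $t(g^{(a+j)}-g^{(a)})\in[\gamma,1]$.

The Poisson probabilities of $a$ and $a+j$ are comparable. A fixed fraction of the total probability can therefore be paired into terms whose phases differ by an angle in $[\gamma,1]$. This proves (18).

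*Propagation.* Use (16) with $A=\{x\}$. The sum $Y=d^{-1}\sum_{u\sim x}g^*_u$ tends to $m$ in probability. Let $f_0$ be a smooth cutoff to a small neighborhood of $m$, and put $\Theta(y)=f_0(y)e^{it/(z-y)}$. For $d\le t\le1/\omega$,
$$\Phi_n(t)=\mathbb E[\Theta(Y);\,\deg x\ge d/2]+o(1).$$
The Fourier transform of $\Theta$ is bounded. Two integrations by parts show that it is $O((t+|\xi|)^{-2})$ for $\xi\notin[t/C,Ct]$. Since $Y$ is a sum of independent samples from $F^*$, Fourier inversion gives
$$|\Phi_n(t)|\le o(1)+Ct\sup_{t/C\le\xi\le Ct}\big(|\Phi_{n-1}(\xi/d)|+o(1)\big)^{d/2}.\tag{19}$$

Let $\delta_0=\frac12e^{-4/b}$, so that $(2\delta_0)^{d/2}=N^{-2}$. By (18) and (19), $|\Phi_n|\le\delta_0$ on $[d^{2.6},d^{3.8}]$ for every $n\ge N-d^3$. If $|\Phi_{n-1}|\le\delta_0$ on $[d^{2.6},t_0]$, then (19) extends this bound for $\Phi_n$ up to $\min(dt_0/C,1/\omega)$. After $O(r)$ steps we have $|\Phi_N|\le\delta_0$ on $[d^{2.6},1/\omega]$.

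Esseen's inequality [21] now bounds the probability in the lemma by
$$Cd\rho\int_0^{1/(d\rho)}|\Phi_F(t)|^k\,dt\le Cd^{3.6}\rho.\qquad∎$$

## VII. Many localization centers

We now prove the theorem. Take $F=\mathbb G$, and let $V$ be its set of hubs.

### A. Hubs as test vertices

First moments show that, with high probability, $V$ spans no edge and at most $N^{1/2-3\epsilon}$ vertices have degree above $\alpha_0d-3$. Condition on $V$, on the graphs induced on $V$ and on its complement, and on the degrees of the hubs. The neighborhoods of the hubs are then uniform, subject to creating no further hub.

Select at most three hubs and fix the neighborhoods of all the others. A choice of distinct neighbors is allowed whenever it avoids $V$, the neighbors of the other hubs, and the vertices of degree above $\alpha_0d-3$ in $\mathbb G^\circ$. This excludes only $O(d\sqrt N)$ vertices. The selected hubs therefore have the law of independent test vertices, conditioned on an event of probability $1-o(1)$.

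Consequently Proposition 5 and Lemma 9 apply to hubs. Expectations of nonnegative quantities increase by at most a factor $2$.

### B. The Mott criterion

Let $\bar T_{yy'}$ be the supremum over $I$ of $|T_{yy'}|+\|\hat T_{yy'}\|$. Set
$$Q_{uv}=\sup_I\big(|R_{uv}|+\|\hat R_{uv}\|\big),\qquad Q_u=\sup_I\big(|\Delta_u|+\|\hat R_{uu}-g_u\|\big).$$
By (6), Lemma 7 and Cauchy's formula, with high probability $Q_{uv}^2$ has average $O(1/N)$ and $Q_u$ has average at most $d/\sqrt N$. Each $\bar T_{yy'}$ is bounded by a sum of $O(d^2)$ such terms, and each term involves at most two of the random neighbors.

Fix a hub $x$, and let $z_0\in I$ be any function of its neighbors. For $y\ne x$ put $M_y=\max(|D_y(z_0)|,\omega)$. Condition on the neighbors of $x$ and on up to two neighbors of $y$. Lemma 9, applied to the remaining ones, gives $\mathbb E[1/M_y]\le d^6$. For two hubs $y,y'$ these bounds multiply. Summing over hubs other than $x$, we find
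$$\mathbb E\sum_y\frac{\bar T_{yy}}{M_y}+\mathbb E\sum_{y\ne y'}\frac{\bar T_{yy'}^2}{M_yM_{y'}}\le N^{-3\epsilon+o(1)},\qquad\mathbb E\sum_y\frac{\bar T_{xy}^2}{M_y}\le N^{-1/2-3\epsilon+o(1)}.\tag{20}$$
Lemma 9 also shows that, outside an event of probability $N^{-2\epsilon+o(1)}$,
$$|D_y(z_0)|\ge d\,\omega\qquad\text{for all }y\ne x.\tag{21}$$

On $I$ we have $1\le D_y'\le C$. For $z\in I$ with $|z-z_0|\le\omega$, it follows that $D_y(z)$ has constant sign and modulus at least $M_y/2$. By (20), with probability $1-o(1)$, both $|D|^{-1/2}T|D|^{-1/2}$ and $|D|^{-1/2}\hat T|D|^{-1/2}$ have norm at most $1/2$ on $V\setminus\{x\}$.

The corresponding blocks of $D-T$ and $D-\hat T$ are therefore invertible, and both have index $j_x=\#\{y\ne x:D_y(z_0)<0\}$. Eliminating them changes the $xx$ entry by at most $C\sum_y\bar T_{xy}^2/M_y=o(s)$. By (F4) and Lemma 1(b),
$$\begin{aligned}\#\{\text{nontrivial eigenvalues}>z\}&=j_x+\operatorname{ind}\big(D_x(z)-T_{xx}(z)+o(s)\big),\\ \nu((z,\infty))&=j_x+\operatorname{ind}\big(D_x(z)-\hat T_{xx}(z)+o(s)\big).\end{aligned}\tag{22}$$
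Moreover, $z$ belongs to the respective spectrum exactly when the expression in brackets is not invertible.

The same estimates apply at $z_0=E$ with no hub singled out. They show that, with high probability, $E\notin\Sigma$ and
$$|\mathcal L|=\nu((E,\infty))=|V_E|,\qquad V_E=\{y\in V:D_y(E)<0\}.\tag{23}$$

### C. One window

Let $x$ have degree $\alpha d+O(1)$. By Proposition 5(a), with probability $1-o(1)$ the function $D_x$ has a zero $\theta_x$ in the middle half of $I$. Take $z_0=\theta_x$. By (3), $D_x(\theta_x+t\sigma)=(1+o(1))ts$ throughout the window.

The first line of (22) shows that the window contains exactly one eigenvalue $\lambda$, and that
$$(\lambda-\theta_x)/\sigma=T_{xx}(E)/s+o(1)\tag{24}$$
in probability. The second line and Proposition 5(b) show that the window has $\nu$-mass one, that this mass has the semicircular profile, and that $\Sigma$ meets the window only where $|t|\le2+o(1)$.

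By (F3), no gap can divide a unit mass into two positive parts. The part of $\Sigma$ in the window is thus an interval, and the profile forces its endpoints to be $\theta_x\pm(2+o(1))\sigma$. By (21), the windows obtained in this way are disjoint. By (21) at $z_0=E$, they lie above $E$ when $x\in V_E$.

### D. Averaging over the centers

Let $k_*=\lfloor\alpha d\rfloor$, and let $n_*=N^{\tau(E)+o(1)}$ be the expected number of vertices of degree $k_*$. The expected number of degree $k_*+j$ is at most $2^{-j}n_*$ for $j\ge0$, and at most $(2\alpha)^{|j|}n_*$ for $j<0$. For fixed $j$, a second moment shows that the actual number is $(\alpha^{-j}+o(1))n_*$ in probability.

A hub $y$ of degree $k$ belongs to $V_E$ exactly when
$$\sum_{u\sim y}(g_u(E)-m)>m(\alpha d-k).\tag{25}$$
By (7), the empirical means of $d(g_u-m)$ and $d(g_u-m)^2$ are tight, so we may assume that they are bounded. Every fixed exponential moment of the left side of (25) is then bounded. For $k=k_*+j$ with $j<0$, the event (25) thus has probability at most $C(4\alpha)^{-|j|}$. Degrees with $|j|>J$ therefore contribute $O(2^{-J}n_*)$ to $|V_E|$ in expectation.

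Now fix $j$. Any two hubs are asymptotically independent test vertices. By Chebyshev's inequality, the empirical law over hubs of degree $k_*+j$ of the pair in Proposition 5(c) converges to the product Gaussian law. Condition (25) compares the second coordinate of that pair with a bounded threshold. Hence a positive fraction of these hubs belong to $V_E$, and among those the empirical law of $T_{xx}(E)/s$ tends to $\mathcal N(0,2)$. By Markov's inequality, the conclusions of Sec. VII C fail for only $o(n_*)$ of them.

Let $N\to\infty$ and then $J\to\infty$. Equation (23) gives part (a) of the theorem, Sec. VII C gives part (b), and (24) gives part (c). ∎

## VIII. Conclusions and perspectives

For $0<\tau(E)<1/2$ and sizes satisfying (2), the cavity equations of one critical ER graph count the nontrivial eigenvalues above $E$ exactly, with high probability. They locate almost all of them on the scale $\sigma=N^{-1/2+o(1)}$, far below the level spacing. Lowering the regulator past $\sigma$ does not improve this. It resolves semicircular bands that belong to the covering tree, and these bands miss a fraction $\operatorname{erfc}(1)$ of the true levels.

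The results are asymptotic. Some errors in the proof decay only like a power of $1/\log\log N$, so we make no quantitative claim about the sizes simulated in [7]. The theorem also says nothing about the exceptional $o(1)$ fraction of states, or about pointwise convergence of the density inside a band.

Two questions remain open here. When $N$ is comparable to a power of $d$, the number of shortest cycles through a center stays of order one, and we expect both limit laws to acquire a Poisson component. When $\tau>1/2$, we expect the bands to merge, so that the fraction of missed eigenvalues drops from $\operatorname{erfc}(1)$ to zero at the predicted mobility edge.

## Appendix A: The spectral gap

We prove Lemma 1. The degree bound is Chernoff's. By [3, Eq. (2.4) and Proposition 6.1], with probability $1-O(N^{-10})$ the matrix $W=\mathcal H_F-\mathbb E\mathcal H_F$ satisfies
$$\|W\|\le C,\qquad W\le1+\operatorname{diag}(\deg u/d)+o(1).\tag{26}$$
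Since $\|(\mathbb E\mathcal H_F)\Pi_S\|\le\sqrt{d|S|/N}$, part (a) follows.

*Heavy vertices.* For a small constant $\delta$, call a vertex *heavy* if its degree in $F$ exceeds $(1+\delta)d$. This has probability at most $N^{-\gamma}$. By a high moment, there are at most $N^{1-\gamma/2}$ heavy vertices with probability $1-O(N^{-10})$.

The expected number of subtrees with at most $\sqrt{\log N}$ vertices is $N^{1+o(1)}$. Requiring one more of their vertices to be heavy, or one more edge among them, costs a factor $N^{-\gamma+o(1)}$. So there is a constant $J$ such that, with probability $1-O(N^{-10})$:

$(*)$ Every connected set $S$ with $|S|\le\sqrt{\log N}$ has at most $J$ heavy vertices and spans at most $|S|+J$ edges.

*The cover.* Fix a real $z_1>\Lambda(\alpha_0)$, so that $\alpha_0m_{z_1}<z_1$. Choose $y$ slightly above $m_{z_1}$, and then $\delta$ small, so that
$$\alpha_0y<z_1,\qquad z_1-(1+2\delta)y\ge1/y.$$
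Put $y'=2/(z_1-\alpha_0y)$. On a finite subtree of the cover of $F^\circ$, eliminate the vertices of $z_1-\hat H$ starting from the leaves. By $(*)$, each vertex has at most $J$ heavy neighbors. By induction, the pivot at a non-heavy vertex is at least $z_1-(1+\delta)y-Jy'/d\ge1/y$. At a heavy vertex it is at least $z_1-\alpha_0y-Jy'/d\ge1/y'$.

All pivots are positive and the tree is bipartite, so $\|\hat H\|\le z_1$. Taking $z_1<E_0$ proves the first claim of (b).

The Neumann series has nonnegative coefficients. For $|z|\ge z_1$, the fields are thus bounded in modulus by $y$ at non-heavy vertices and by $y'$ at heavy ones. Apply this with a second value $z_1<E$, so close to $E$ that we can take $y<m_1$. By $(*)$, a walk as in (c) makes at most $i+J+o(j)$ visits to heavy vertices. This proves (c).

*The graph.* Let $W^\circ$ be $W$ with the rows and columns of the hubs set to zero. We use the IMS localization formula [22]. Fix a large $L$, and let $B$ be the $L$-neighborhood of the heavy set. Put
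$$\vartheta_v=\tfrac\pi2\min\big(1,\operatorname{dist}(v,\text{heavy set})/L\big),$$
and let $f_1=\cos\vartheta$ and $f_2=\sin\vartheta$ act by multiplication. The matrix $W^\circ-f_1W^\circ f_1-f_2W^\circ f_2$ has entries $W^\circ_{uv}(1-\cos(\vartheta_u-\vartheta_v))$.

The contribution of $\mathbb E\mathcal H_F$ to this matrix has norm $o(1)$, because $|B|\le N^{1-\gamma/3}$. The rest is $1-\cos(\pi/2L)$ times the part of $H$ joining consecutive distance layers in $B$. By (a), its norm is $O(L^{-2})$.

By (26), $f_2W^\circ f_2\le(2+\delta+o(1))f_2^2$. By $(*)$, each component of $B$ contains at most $J$ heavy vertices, and so has bounded diameter. By $(*)$ again, it becomes a tree after deleting at most $J+1$ edges. Subtrees of $F^\circ$ embed in its cover, so $f_1W^\circ f_1\le(\|\hat H\|+o(1))f_1^2$.

For large $L$ and small $\delta$ we conclude that $W^\circ\le E_0-\gamma$. Finally, $H-W^\circ$ is, up to $o(1)$, a positive rank-one matrix of norm $(1+o(1))\sqrt d$. Interlacing completes the proof of (b). ∎

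## Appendix B: The central limit theorem

We prove Lemma 8 by the martingale method of [20]. The second moment of $k^{-1}\sum_{i\ne j}M^0_{u_iu_j}$ is at most $2\|M\|_2^2$, so we may modify $M$ by $o(1)$ in $L^2$. Delete the entries above a suitable level $o(k)$. Delete the rows and columns of mean square above $2$. Then center. We may thus assume that $M=M^0$, that $\|M\|_\infty=o(k)$, and that $\mathbb E_vM_{uv}^2\le C$ for every $u$.

For real $a,a'$, consider the martingale differences
$$Z_j=\frac{2a}k\sum_{i<j}M_{u_iu_j}+\frac{a'}{\sqrt k}f(u_j).$$
They satisfy $\sum_j\mathbb EZ_j^4\le Ck^{-2}\,\mathbb EM_{uv}^4+C/k\to0$. With $M^{(2)}$ the kernel of the operator square, their conditional variances sum to
$$\frac{4a^2}{k^2}\sum_j\sum_{i,i'<j}M^{(2)}_{u_iu_{i'}}+\frac{4aa'}{k^{3/2}}\sum_j\sum_{i<j}(Mf)(u_i)+a'^2.$$
The terms with $i=i'$ sum to $2a^2+o(1)$ in $L^1$. The terms with $i\ne i'$ are centered, with total variance $O(\|M\|_{\rm op}^2\|M\|_2^2)$. The middle sum is centered, with variance $O(\|M\|_{\rm op}^2)$. The total therefore tends to $2a^2+a'^2$ in probability. The martingale central limit theorem and the Cramér–Wold device finish the proof. ∎

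## References

[1] R. Abou-Chacra, P. W. Anderson and D. J. Thouless, J. Phys. C **6**, 1734 (1973).

[2] T. Rogers, I. Pérez Castillo, R. Kühn and K. Takeda, Phys. Rev. E **78**, 031116 (2008).

[3] J. Alt, R. Ducatez and A. Knowles, *Extremal eigenvalues of critical Erdős–Rényi graphs*, Ann. Probab. **49**, 1347 (2021); arXiv:1905.03243.

[4] J. Alt, R. Ducatez and A. Knowles, *Delocalization transition for critical Erdős–Rényi graphs*, Commun. Math. Phys. **388**, 507 (2021).

[5] J. Alt, R. Ducatez and A. Knowles, *Poisson statistics and localization at the spectral edge of sparse Erdős–Rényi graphs*, arXiv:2106.12519.

[6] J. Alt, R. Ducatez and A. Knowles, *Localized phase for the Erdős–Rényi graph*, arXiv:2305.16294.

[7] M. Tarzia, *Fully localized and partially delocalized states in the tails of Erdős–Rényi graphs in the critical regime*, arXiv:2112.11560.

[8] C. Bordenave and M. Lelarge, Random Struct. Algorithms **37**, 332 (2010).

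[9] J. Huang and H.-T. Yau, Commun. Pure Appl. Math. **77**, 1635 (2024).

[10] T. Sunada, Canad. J. Math. **44**, 180 (1992).

[11] N. Avni, J. Breuer and B. Simon, *Periodic Jacobi matrices on trees*, Adv. Math., article 107241 (2020).

[12] J. Banks, J. Breuer, J. Garza-Vargas, E. Seelig and B. Simon, *A useful formula for periodic Jacobi matrices on trees*, arXiv:2309.00437.

[13] J. T. Edwards and D. J. Thouless, J. Phys. C **5**, 807 (1972).

[14] C. Bordenave and B. Collins, Ann. of Math. **190**, 811 (2019).

[15] U. Haagerup, Invent. Math. **50**, 279 (1979).

[16] C. A. Akemann and P. A. Ostrand, Amer. J. Math. **98**, 1015 (1976).

[17] M. Pimsner and D. Voiculescu, J. Operator Theory **8**, 131 (1982).

[18] D. A. Freedman, Ann. Probab. **3**, 100 (1975).

[19] A. Nica and R. Speicher, *Lectures on the Combinatorics of Free Probability* (Cambridge University Press, 2006).

[20] P. Hall, J. Multivariate Anal. **14**, 1 (1984).

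[21] C. G. Esseen, Z. Wahrscheinlichkeitstheorie verw. Geb. **5**, 210 (1966).

[22] H. L. Cycon, R. G. Froese, W. Kirsch and B. Simon, *Schrödinger Operators* (Springer, 1987).
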